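\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Constrained Total Variation through the Minimum-Norm Base: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumar, Bach and Pock showed that the box-constrained total variation problem of a submodular function, together with its dual, is solved by two discrete minimizations followed by an unconstrained problem on the undecided elements. We give a shorter proof by identifying the output of their algorithm. The primal vector is the minimum-norm base, negated and clipped. The dual vector is that same base with two blocks replaced, and the replacements preserve feasibility and optimality. The only result from submodular analysis that we use without proof is Edmonds' greedy theorem. We also derive the sharp form of their rounding bound, which corrects one constant.
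\end{abstract}

\section{Introduction}

Let $V=\{1,\dots,n\}$. A set function $F:2^V\to\R$ is submodular if
\[
F(X\cap Y)+F(X\cup Y)\le F(X)+F(Y)\qquad\text{for all }X,Y\subseteq V.
\]
We assume throughout that $F$ is submodular and that $F(\varnothing)=0$. A common route to submodular function minimization (SFM) is to minimize $f(w)+\frac12\|w\|^2$, where $f$ is the Lov\'asz extension of $F$, and to threshold the solution at zero~\cite{bach,jbs}. For cut functions this is total variation denoising.

Since only the signs of the solution are kept, Kumar, Bach and Pock~\cite{kbp} proposed the constrained problem
\begin{equation}\label{eq:primal}
\min_{w\in[-\eps,\eps]^n}P(w),\qquad P(w)=f(w)+\tfrac12\|w\|^2 .
\end{equation}
Their methods for sums of submodular functions repeatedly solve this problem and its dual for a single summand, shifted by a modular function. These methods rest on their main result~\cite[Prop.~1]{kbp}, which says that Algorithm~\ref{alg} below returns an optimal primal-dual pair. (Statements of~\cite{kbp} are quoted from its arXiv version.)

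\paragraph{Problem setting and approach.}
We keep the full setting of~\cite{kbp}: the function $F$ is arbitrary, and the discrete oracle may return any minimizer with any dual certificate. We compare the output with a single vector $z$, the point of smallest norm in the base polytope. This vector is itself a certificate for both discrete calls. It therefore satisfies the same complementary slackness conditions as the certificates that the oracle returned, and the proof follows from these conditions.

\paragraph{Related work.}
The only earlier proof of the full statement that we know is the one in~\cite{kbp}. It imports two facts from the theory of the unconstrained problem~\cite[Chapter~8]{bach}: the two discrete minimizers are nested, and the primal output is feasible. It then checks dual feasibility by a chain of inequalities over three blocks, and evaluates the primal and dual objectives block by block. It ends by remarking that the certificates could be taken from an unconstrained dual solution. That remark is our starting point.

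Our tools are classical. The description of the minimum-norm base by tight level sets, and its link with SFM, are due to Fujishige~\cite{fuj80,fuj05}; see also~\cite{cd} for cuts. That clipping the unconstrained solution solves Eq.~\eqref{eq:primal} is an instance of the decompositions of proximal maps studied by Yu~\cite{yu}. This concerns the primal problem only. Splicing bases along a tight set is the standard product structure of the faces of a base polytope~\cite{fuj05}. It underlies the divide-and-conquer algorithms of~\cite{fuj80,groenevelt,jbs}, as well as the chain of inequalities in~\cite{kbp}. We prove each of these facts in the form that we need.

\paragraph{Contributions.}
Section~\ref{sec:main} gives the new proof of~\cite[Prop.~1]{kbp}. Nesting and primal feasibility are read off from the coordinates of $z$, and dual feasibility reduces to a one-line inequality. The two objective computations disappear, along with the block formula for $f$ and the explicit Fenchel conjugate that they require.

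Section~\ref{sec:round} treats the other formal result of that paper, the rounding bound~\cite[Prop.~2]{kbp}. As printed, this bound fails for large gaps. We prove the sharp bound and determine the range in which the printed one holds.

\section{Review of Submodular Analysis}

For $s\in\R^n$ and $X\subseteq V$, we write $s(X)=\sum_{j\in X}s_j$, and $s_X$ for the restriction of $s$ to $X$. The sets $\{w\ge\alpha\}=\{j: w_j\ge\alpha\}$, for $\alpha\in\R$, are the suplevel sets of $w$.

\paragraph{Base polytope.}
A \emph{base} is a vector $s$ with $s(V)=F(V)$ and $s(X)\le F(X)$ for all $X$. The bases form the polytope $B(F)$. A set $X$ is \emph{tight} for $s$ if $s(X)=F(X)$. The Lov\'asz extension is defined by
\[
f(w)=\int_0^\infty F(\{w\ge\alpha\})\,d\alpha+\int_{-\infty}^0\big[F(\{w\ge\alpha\})-F(V)\big]\,d\alpha .
\]
Edmonds' greedy theorem~\cite{edmonds,lovasz} states that $B(F)$ is nonempty and that
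\begin{equation}\label{eq:greedy}
f(w)=\max_{s\in B(F)}s^\top w\qquad\text{for all }w\in\R^n.
\end{equation}
Applied to the set function $X\mapsto s(X)$, the definition gives $s^\top w$. So for a base $s$,
\begin{equation}\label{eq:layer}
f(w)-s^\top w=\int_{\R}(F-s)(\{w\ge\alpha\})\,d\alpha .
\end{equation}
The integrand is nonnegative, and each suplevel set occurs on an interval of positive length. Hence
\begin{equation}\label{eq:tight}
f(w)=s^\top w\iff\text{all suplevel sets of $w$ are tight for $s$.}
\end{equation}

\paragraph{SFM and its certificates.}
For every base $s$, set $X$ and real $\alpha$,
\begin{equation}\label{eq:cert}
F(X)+\alpha|X|\ \ge\ \sum_{j\in X}(s_j+\alpha)\ \ge\ \sum_{j\in V}\min(s_j+\alpha,0).
\end{equation}
The base $s$ is a \emph{certificate at level $\alpha$} if the right-hand side equals the minimum over $X$ of the left-hand side. Both inequalities are then equalities at \emph{every} minimizer $A$, that is,
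\begin{equation}\label{eq:cs}
A\text{ is tight for }s,\qquad s\le-\alpha\text{ on }A,\qquad s\ge-\alpha\text{ on }V\setminus A .
\end{equation}

\paragraph{The convex problem and its dual.}
Let $\Pi$ clip each coordinate to $[-\eps,\eps]$. The dual of Eq.~\eqref{eq:primal} is
\begin{equation}\label{eq:dual}
\max_{s\in B(F)}D(s),\qquad D(s)=\min_{x\in[-\eps,\eps]^n}\Big(s^\top x+\tfrac12\|x\|^2\Big),
\end{equation}
and the inner minimum is attained at $x=\Pi(-s)$. In the notation of~\cite{kbp}, $D(s)=-\sum_j\psi^*(-s_j)$. By Eq.~\eqref{eq:greedy}, $P(w)\ge D(s)$ for feasible $w$ and $s$, so equality proves that both are optimal. We allow $\eps=\infty$ for the unconstrained problem, in which $\Pi$ is the identity and $D(s)=-\frac12\|s\|^2$.

\section{Constrained Total Variation from Discrete Oracles}
\label{sec:main}

\subsection{The minimum-norm base}

The following classical facts all come from Eq.~\eqref{eq:tight}.

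\begin{proposition}\label{prop:z}
A base $z$ has minimum Euclidean norm in $B(F)$ if and only if all the sets $\{z\le\lambda\}$, $\lambda\in\R$, are tight for $z$. In that case, $z$ is a certificate at every level, and $P(\Pi(-z))=D(z)$ for every $\eps\in[0,\infty]$.
\end{proposition}

\begin{proof}
As $B(F)$ is convex, $z$ has minimum norm if and only if $z^\top t\ge z^\top z$ for all $t\in B(F)$. By Eq.~\eqref{eq:greedy} this means $f(-z)=z^\top(-z)$, so Eq.~\eqref{eq:tight} gives the equivalence. For such a $z$, the set $X=\{z\le-\alpha\}$ gives equality throughout Eq.~\eqref{eq:cert}. Finally, clipping creates no new suplevel set. So $w=\Pi(-z)$ satisfies $f(w)=z^\top w$ by Eq.~\eqref{eq:tight}, which is $P(w)=D(z)$.
\end{proof}

\subsection{Correctness of the algorithm}

Algorithm~\ref{alg} is the algorithm of~\cite{kbp}. The signs in step~3 are those of the proof given there; the printed pseudocode interchanges them. The algorithm requires $A_+\subseteq A_-$, which we show to be automatic for $\eps>0$. For $\eps=0$ the two calls solve the same problem, and any nested pair of minimizers may be used. Step~5 is carried out in~\cite{kbp} by divide-and-conquer, but any exact solver will do. It is void if $U=\varnothing$.

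\begin{algorithm}[htb]
\caption{Constrained total variation from discrete minimization~\cite{kbp}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE A submodular function $F$ and a real number $\eps\ge0$.
\STATE Find a minimizer $A_+$ of $F(X)+\eps|X|$ and a certificate $s_+$ at level $\eps$.
\STATE Find a minimizer $A_-$ of $F(X)-\eps|X|$ and a certificate $s_-$ at level $-\eps$.
\STATE Set $(w^*,s^*)=(\eps,s_+)$ on $A_+$, and $(w^*,s^*)=(-\eps,s_-)$ on $V\setminus A_-$.
\STATE On $U=A_-\setminus A_+$, form the submodular function $G(X)=F(A_+\cup X)-F(A_+)$, with Lov\'asz extension $g$.
\STATE Let $(w^*_U,s^*_U)$ be the solutions of $\min_{y\in\R^U}g(y)+\frac12\|y\|^2$ and of its dual.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[{\cite[Prop.~1]{kbp}}]\label{prop:main}
For every choice of minimizers and certificates in Algorithm~\ref{alg}, the vector $w^*$ is the unique solution of Eq.~\eqref{eq:primal}, the vector $s^*$ is a solution of Eq.~\eqref{eq:dual}, and $P(w^*)=D(s^*)$.
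\end{proposition}

\begin{proof}
Let $z$ be the minimum-norm base of $F$. It is a certificate at the levels $\pm\eps$. By Eq.~\eqref{eq:cs}, the sets $A_+$ and $A_-$ are tight for $z$, and
\begin{equation}\label{eq:blocks}
z\le-\eps\ \text{ on }A_+,\qquad -\eps\le z\le\eps\ \text{ on }U,\qquad z\ge\eps\ \text{ on }V\setminus A_- .
\end{equation}
In particular, $A_+\subseteq A_-$ when $\eps>0$.

\medskip\noindent\emph{The primal output.}
For $X\subseteq U$ we have $G(X)-z(X)=(F-z)(A_+\cup X)$. This is nonnegative, and it vanishes for $X=U$, so $z_U\in B(G)$. It also vanishes for $X=\{z_U\le\lambda\}$. Indeed, by Eq.~\eqref{eq:blocks}, the set $A_+\cup X$ is then $A_+$ (if $\lambda<-\eps$), $A_-$ (if $\lambda\ge\eps$) or $\{z\le\lambda\}$ (otherwise), and these sets are tight.

By Proposition~\ref{prop:z} for $G$, without constraints, the pair $(-z_U,z_U)$ solves the two problems of step~5. Their solutions are unique by strict convexity, so $(w_U^*,s_U^*)=(-z_U,z_U)$. With Eq.~\eqref{eq:blocks}, this gives $w^*=\Pi(-z)$. Hence $w^*$ is feasible and $P(w^*)=D(z)$.

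\medskip\noindent\emph{The dual output.}
If a set $T$ is tight for two bases $p$ and $q$, then the vector equal to $p$ on $T$ and to $q$ elsewhere is a base. Indeed, its sum over any $X\subseteq V$ is
\[
p(X\cap T)+q(X\cup T)-q(T)\ \le\ F(X\cap T)+F(X\cup T)-F(T)\ \le\ F(X),
\]
with equality for $X=V$. Now $s^*$ is obtained from $z$ by two such splices. First substitute $s_+$ on $A_+$. This preserves the sum over $A_+$, and so keeps $A_-$ tight. Then substitute $s_-$ outside $A_-$. Thus $s^*\in B(F)$.

The difference $s^*-z$ vanishes on $U$. It sums to zero over $A_+$ and over $V\setminus A_-$, and $w^*$ is constant on each of these sets. So $(s^*)^\top w^*=z^\top w^*$. Moreover, Eq.~\eqref{eq:cs} for $s_+$ and $s_-$ gives $\Pi(-s^*)=w^*=\Pi(-z)$. Therefore $D(s^*)=D(z)=P(w^*)$, and both outputs are optimal. The primal solution is unique because $P$ is strictly convex.
\end{proof}

The oracles used in~\cite{kbp} for sums of functions have an additional linear term $-t^\top w$. They are covered by applying the proposition to $X\mapsto F(X)-t(X)$.

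\section{Analysis of Rounding}
\label{sec:round}

We now turn an approximate solution of Eq.~\eqref{eq:primal} into an approximate minimizer of $F$. As in~\cite[Prop.~10.5]{bach} and~\cite[Prop.~2]{kbp}, we average over thresholds near zero. Write $m(s)=\sum_j\min(s_j,0)$. By Eq.~\eqref{eq:cert}, $m(s)\le\min F$ for every base $s$.

\begin{proposition}\label{prop:round}
Let $\eps>0$, $w\in[-\eps,\eps]^n$ and $s\in B(F)$, with $P(w)-D(s)\le\eta_{\rm C}$. Then some suplevel set $W$ of $w$ satisfies $F(W)-m(s)\le\eta_{\rm D}$, where
\[
\eta_{\rm D}=
\begin{cases}
\sqrt{n\eta_{\rm C}/2}&\text{if }\eta_{\rm C}\le n\eps^2/2,\\[2pt]
\dfrac{\eta_{\rm C}}{2\eps}+\dfrac{n\eps}{4}&\text{otherwise.}
\end{cases}
\]
In particular, if $w$ is $\eta_{\rm C}$-optimal for Eq.~\eqref{eq:primal}, then one of its suplevel sets is an $\eta_{\rm D}$-optimal minimizer of $F$. For even $n$, this is sharp for all $\eps$ and $\eta_{\rm C}$.
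\end{proposition}

\begin{proof}
Fix $0<c\le\eps$ and write $W_\alpha=\{w\ge\alpha\}$. Put $x_j=\max(w_j,c)$ if $s_j<0$, and $x_j=\min(w_j,-c)$ otherwise. Then $x$ is feasible and $\|x\|^2\le\|w\|^2+nc^2$. We have
\[
\int_{-c}^c(F-s)(W_\alpha)\,d\alpha\le f(w)-s^\top w,
\qquad
\int_{-c}^c\big[s(W_\alpha)-m(s)\big]\,d\alpha\le s^\top(w-x).
\]
The first inequality follows from Eq.~\eqref{eq:layer}. In the second, coordinate $j$ contributes at most $|s_j|\max(c-w_j,0)$ if $s_j<0$, and at most $s_j\max(w_j+c,0)$ otherwise. In both cases this bound equals $s_j(w_j-x_j)$. Adding the two inequalities and using Eq.~\eqref{eq:dual},
\[
2c\,\min_\alpha\big[F(W_\alpha)-m(s)\big]\le f(w)-s^\top x\le f(w)+\tfrac12\|x\|^2-D(s)\le\eta_{\rm C}+\tfrac12nc^2 .
\]
Take $c=\min(\eps,\sqrt{2\eta_{\rm C}/n})$, or let $c\to0$ if $\eta_{\rm C}=0$. This proves the first claim. For the second, let $s$ be the minimum-norm base, for which $D(s)$ is the optimal value of Eq.~\eqref{eq:primal}.

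For sharpness, let $F(X)=u(X)$, where half of the coordinates of $u$ equal $a\ge0$ and half equal $-a$. Take $w=0$. Its suplevel sets $\varnothing$ and $V$ both have suboptimality $na/2$. The suboptimality of $w$ is $\eta_{\rm C}=na^2/2$ if $a\le\eps$, and $\eta_{\rm C}=n(a\eps-\eps^2/2)$ otherwise. In both cases $\eta_{\rm D}=na/2$, and every $\eta_{\rm C}\ge0$ arises from some $a$.
\end{proof}

\paragraph{Comparison with the printed bound.}
The bound stated in~\cite[Prop.~2]{kbp} is $\eta_{\rm C}/(4\eps)+\sqrt{n\eta_{\rm C}/2}$. Put $\rho=\eta_{\rm C}/(n\eps^2)$. For $\rho\le1/2$, our bound is clearly at most this one. For $\rho>1/2$, it is at most this one exactly when $\rho+1\le2\sqrt{2\rho}$. So the printed statement holds whenever $\rho\le3+2\sqrt2$. Beyond that range, the example above refutes it for every even $n$. For instance, $n=2$, $\eps=1$ and $a=13$ give $\eta_{\rm C}=25$ and a printed bound of $11.25$, while every suplevel set has suboptimality $13$.

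In all cases, Proposition~\ref{prop:round} gives
\[
\eta_{\rm D}\le\frac{\eta_{\rm C}}{2\eps}+\sqrt{\frac{n\eta_{\rm C}}{2}} .
\]
The convergence rates of~\cite{kbp} are stated up to constants and are not affected by this correction.

\section{Conclusion}

The algorithm of Kumar, Bach and Pock computes the minimum-norm base exactly on the undecided elements. On each of the other two blocks, it returns a vector that has the same sum as that base and lies on the same side of the threshold. The constrained dual objective does not distinguish such vectors, which is why arbitrary certificates suffice.

\begin{thebibliography}{10}

\bibitem{bach}
F.~Bach. Learning with submodular functions: A convex optimization perspective. \emph{Foundations and Trends in Machine Learning}, 6(2--3):145--373, 2013.

\bibitem{cd}
A.~Chambolle and J.~Darbon. On total variation minimization and surface evolution using parametric maximum flows. \emph{International Journal of Computer Vision}, 84(3):288--307, 2009.

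\bibitem{edmonds}
J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.

\bibitem{fuj80}
S.~Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Mathematics of Operations Research}, 5(2):186--196, 1980.

\bibitem{fuj05}
S.~Fujishige. \emph{Submodular Functions and Optimization}. Elsevier, second edition, 2005.

\bibitem{groenevelt}
H.~Groenevelt. Two algorithms for maximizing a separable concave function over a polymatroid feasible region. \emph{European Journal of Operational Research}, 54(2):227--236, 1991.

\bibitem{jbs}
S.~Jegelka, F.~Bach, and S.~Sra. Reflection methods for user-friendly submodular optimization. In \emph{Advances in Neural Information Processing Systems 26}, 2013. arXiv:1311.4296.

\bibitem{kbp}
K.~S.~Sesh Kumar, F.~Bach, and T.~Pock. Fast decomposable submodular function minimization using constrained total variation. In \emph{Advances in Neural Information Processing Systems 32}, 2019. arXiv:1905.11327.

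\bibitem{lovasz}
L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, pages 235--257. Springer, 1983.

\bibitem{yu}
Y.~Yu. On decomposing the proximal map. In \emph{Advances in Neural Information Processing Systems 26}, pages 91--99, 2013.

\end{thebibliography}

\end{document}
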